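\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{booktabs}

\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\A}{\ensuremath{\mathcal{A}}}
\newcommand{\pa}{\ensuremath{\mathsf{P}^{\A}}}
\newcommand{\fpa}{\ensuremath{\mathsf{FP}^{\A}}}
\newcommand{\npa}{\ensuremath{\mathsf{NP}^{\A}}}
\newcommand{\ppa}{\ensuremath{\mathsf{PP}^{\A}}}
\newcommand{\pnpa}{\ensuremath{\mathsf{P}^{\npa}}}
\newcommand{\fpnpa}{\ensuremath{\mathsf{FP}^{\npa}}}
\newcommand{\nppp}{\cc{NP^{PP}}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ea}{\mathbf{a}}
\newcommand{\eb}{\mathbf{b}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\eg}{\mathbf{g}}
\newcommand{\ball}{\mathrm{Ball}}
\newcommand{\pmap}{\textsc{Partial MAP}}
\newcommand{\Sim}{\textsc{Similar}}
\newcommand{\Dis}{\textsc{Dissimilar}}
\newcommand{\fproblem}[3]{\begin{flushleft}\textsc{#1}\\
\textbf{Instance:} #2.\\ \textbf{Output:} #3.\end{flushleft}}

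\begin{document}
\title{Similar and dissimilar explanations in Bayesian networks: Exact complexity and a shortlist threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Similar and dissimilar explanations: Exact complexity}
\institute{}
\maketitle

\begin{abstract}
Besides the most probable (MAP) explanation in a Bayesian network, one often wants a plausible explanation at Hamming distance at most $d$, or at least $d$, from it. Kwisthout proved both tasks \nppp-hard when `plausible' means among the $m$ best, for constant $m$. We determine their exact complexity. Deciding whether a solution exists is \cc{P^{NP^{PP}}}-complete, and is complete for a class containing \cc{PP^{PP}} when $m$ and $d$ belong to the input. We also classify the two cases left open in that work, value-approximation and polytrees. One variant is easier than expected. For fixed $d$, the best explanation far from the MAP explanation can be approximated within any constant factor using only a \cc{PP} oracle, and in polynomial time if treewidth and cardinality are bounded. If a shortlist of candidates may be returned, the task is \cc{PP}-hard for lists shorter than $2^d$, and solvable in randomized polynomial time with an \cc{NP} oracle for lists of length $2^d$.
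\end{abstract}

\section{Introduction}

The \pmap\ problem asks for the most probable joint value assignment to a set of variables in a Bayesian network, when some other variables are observed and the rest are summed out. Its decision version is \nppp-complete \cite{Park04}. A single best explanation is often not all that is needed. Kwisthout \cite{Kwisthout18} introduced two problems that ask for a second explanation of high quality:
\begin{enumerate}
\item a \emph{similar} one, which differs from the MAP explanation in at most $d$ variables and can serve as a substitute for it;
\item a \emph{dissimilar} one, which differs in at least $d$ variables and offers a competing account of the evidence.
\end{enumerate}
Quality can be measured by \emph{rank} (being among the $m$ best) or by \emph{value} (having probability within a factor $\rho$ of the best) \cite{Kwisthout15}. The main result of \cite{Kwisthout18} is that both rank problems are \nppp-hard for constant $m$ and $d$, in binary networks of indegree two. That paper gives no matching upper bound, its reduction does not allow $m$ to be part of the input, and it leaves value-approximation and polytrees for future work.

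The closest other results impose no distance constraint. Computing the MAP explanation is \cc{FP^{NP^{PP}}}-complete, and computing the $m$-th best explanation for a given $m$ is \cc{FP^{PP^{PP}}}-complete; see \cite{Kwisthout11,Kwisthout11a}. De Campos \cite{Campos11} showed that \pmap\ is \cc{NP}-hard in binary polytrees, but has an approximation scheme when treewidth and cardinality are bounded. In general networks it can be approximated with an \cc{NP} oracle \cite{Xue16}. Distance constraints appear in algorithms for diverse solutions and modes of graphical models \cite{Batra12,Chen13}, and their complexity has been studied in answer set programming \cite{Eiter13}. The particular difficulty here is that distance is measured from an optimum that is not given and is itself hard to find.

\begin{table}[t]
\centering
\caption{Deciding whether a solution exists is complete for the class shown. `Bounded' refers to treewidth and cardinality, and hardness in that column holds in binary polytrees. A fixed $m$ is at least $2$, and so is a fixed $d$ for \Dis\ by rank.}
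\label{overview}
\small
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{\quad}l@{}}
\toprule
Quality & Problem & General & Bounded\\
\midrule
rank, $m$ fixed & both & \cc{P^{NP^{PP}}} & \cc{P^{NP}}\\
\midrule
rank, $m$ in binary & \Sim & $\cc{PP^{PP}}\circ\cc{FP^{NP^{PP}}}$ & $\cc{PP}\circ\cc{FP^{NP}}$\\
 & \Dis, $d$ in input & $\cc{PP^{PP}}\circ\cc{FP^{NP^{PP}}}$ & $\cc{PP}\circ\cc{FP^{NP}}$\\
 & \Dis, $d$ fixed & \cc{P^{NP^{PP}}} & \cc{P^{NP}}\\
\midrule
value, $\rho>1$ fixed & \Sim & \cc{P^{NP^{PP}}} & \cc{P^{NP}}\\
 & \Dis, $d$ in input & \cc{P^{NP^{PP}}} & \cc{P^{NP}}\\
 & \Dis, $d$ fixed & \nppp & \cc{NP}\\
\bottomrule
\end{tabular}
\end{table}

We replace the hardness result of \cite{Kwisthout18} by the completeness results in Table~\ref{overview}, under the same restrictions on the network. In particular, when $m$ is part of the input the lower bound rises from \nppp\ to \cc{PP^{PP}}, already for similar explanations with $d=1$. We then show that, for fixed $d$, a nearly best explanation far from the MAP explanation can be found \emph{without} finding the MAP explanation. If $k$ candidates may be returned, one of which must be far, the complexity drops once more at exactly $k=2^d$.

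Section~\ref{prelim} fixes notation and lists the known results that we use. Section~\ref{main} gives a common construction and then treats rank, value, shortlists, and membership in \nppp. Section~\ref{concl} concludes.

\section{Preliminaries}
\label{prelim}

A Bayesian network consists of a directed acyclic graph on discrete variables and a conditional probability table for each variable; the joint distribution is the product of these tables. All table entries are rational and every variable has at least two values. A \emph{polytree} is a network whose underlying undirected graph has no cycle. (Its components can always be joined by arcs that the tables ignore.)

\fproblem{Partial MAP}
{A Bayesian network whose variables are divided into an explanation set $\mathbf H$, intermediate variables $\mathbf I$, and evidence variables $\mathbf E$ with an assignment $\mathbf e$ of positive probability}
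{An assignment $\h$ to $\mathbf H$ that maximizes $p(\h)=\Pr(\h,\mathbf e)$}

Assignments to $\mathbf H$ are called \emph{explanations}. One explanation is \emph{better} than another if it has larger $p$, or equal $p$ and comes first lexicographically. Our lower bounds do not depend on this rule for ties. The \emph{rank} of an explanation is its position in this order. We write $\h^*$ for the explanation of rank one, and $p^*=p(\h^*)$. Hamming distance is denoted by $d_H$. Given $d\ge1$, we say that $\h$ is \emph{far} from $\ec$ if $d_H(\h,\ec)\ge d$, and put $\ball(\ec)=\{\h: d_H(\h,\ec)<d\}$. For fixed $d$ this set has polynomial size.

\begin{definition}[after \cite{Kwisthout15}]
An explanation $\h$ is an \emph{$m$-rank-approximation} if its rank is at most $m$, and a \emph{$\rho$-value-approximation} if $p(\h)\ge p^*/\rho$.
\end{definition}

We treat two settings at once, using a symbol \A\ for the cost of inference.
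\begin{itemize}
\item In the \emph{general setting}, $\A=\cc{PP}$. Upper bounds hold for all networks. Lower bounds use binary networks of indegree at most two.
\item In the \emph{bounded setting}, $\A=\cc{P}$, so the oracle can be omitted. Upper bounds hold when the treewidth of the moral graph and the number of values per variable are bounded by constants. Lower bounds use binary polytrees of indegree at most two.
\end{itemize}
A statement involving \A\ is asserted for both settings, with these restrictions. For each instance one can compute an integer $K>0$ such that $Kp(\h)$ is a \cc{\#P} function of the instance and $\h$, by clearing the denominators in every table. Recall that $\cc{P^{PP}}=\cc{P^{\#P}}$ and that inference is polynomial for bounded treewidth. Hence $p$ is computable in \fpa.

A search problem belongs to a function class if some function in the class always returns a valid output. A \emph{one-Turing reduction} \cite{Toda94} is a polynomial-time Turing reduction with one query. Reductions to a search problem must work for every valid output. Completeness refers to many-one reductions for languages and to one-Turing reductions for search problems, unless stated otherwise. We write $\ppa\circ\fpnpa$ for the class of languages $\{x: f(x)\in L'\}$ with $f\in\fpnpa$ and $L'\in\ppa$. It contains both \ppa\ and \pnpa, and is contained in $\mathsf P^{\ppa}$.

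We use the following known results. Randomized algorithms are always understood to fail with exponentially small probability.
\begin{description}
\item[(F1)] In the bounded setting, for each fixed $\lambda>1$, a $\lambda$-value-approximation can be found in polynomial time \cite{Campos11}.
\item[(F2)] Randomized polynomial time with an \cc{NP} oracle suffices to estimate a \cc{\#P} function within any fixed factor $\lambda>1$ \cite{Stockmeyer85,Jerrum86}, and to draw a uniformly random witness of an \cc{NP} relation if there is one \cite{Bellare00}.
\item[(F3)] The class \cc{GapP} of differences of \cc{\#P} functions contains the integer-valued functions in \cc{FP} and is closed under subtraction and under polynomially long sums and products \cite{Fenner94}.
\item[(F4)] Let $\ea_1,\dots,\ea_k,\ec_1,\dots,\ec_k$ be words of equal length over any alphabet. If $d_H(\ea_i,\ec_i)\ge d$ for all $i$ and $d_H(\ea_i,\ec_j)<d$ for all $i\ne j$, then $k\le2^d$. This is due to Alon, Jin and Sudakov \cite[Theorem 1.5]{Alon24}.
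\end{description}

Suppose that $D(x,\h)$ is in \cc{GapP}, where $\h$ is a bit string of length polynomial in $|x|$. For every sufficiently large polynomial $r=r(|x|)$ we can build from $x$ a circuit $C$ such that
\begin{equation}
\label{gap}
\Pr_{u\in\{0,1\}^r}[C(\h,u)=1]=\frac12+\frac{D(x,\h)}{2^r}.
\end{equation}
Indeed, write $D=D^+-D^-$, where both terms count witnesses of length $r-1$. Accept $0u'$ if $u'$ is a witness for $D^+$, and accept $1u'$ if $u'$ is not a witness for $D^-$. We view a circuit of fan-in two as a binary network with uniform roots and deterministic gates.

\section{Main results}
\label{main}

The two problems of \cite{Kwisthout18} are as follows.

\fproblem{$(m,d)$-Similar Partial MAP}
{An instance of \pmap}
{An $m$-rank-approximation $\h$ with $1\le d_H(\h,\h^*)\le d$, or $\emptyset$ if there is none}

\fproblem{$(m,d)$-Dissimilar Partial MAP}
{An instance of \pmap}
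{An $m$-rank-approximation $\h$ with $d_H(\h,\h^*)\ge d$, or $\emptyset$ if there is none}

We call them \Sim\ and \Dis\ \emph{by rank}. The problems \emph{by value} ask for a $\rho$-value-approximation instead. An explanation that meets the distance condition is \emph{admissible}. The \emph{existence problem} asks whether the output differs from $\emptyset$. The condition $\h\ne\h^*$ in \Sim\ is used in the proof in \cite{Kwisthout18} but is not in the definition there; without it the existence problem would be trivial.

\subsection{The basic construction}

We first build networks in which the solutions of a given predicate have exactly equal probability. The polytree below has the shape used by de Campos \cite{Campos11} to encode \textsc{Partition}. His parameters are rounded exponentials, whereas ours are chosen to give exact ties. In the general setting we use Tor\'an's idea \cite{Toran91} of guessing oracle answers and verifying them by one exact count.

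\begin{lemma}
\label{plateau}
Let $R(x,v)$ be a predicate in \pa, where $v$ is a nonempty bit string whose length is a polynomial in $|x|$. From $x$ one can compute in polynomial time rationals $\mu>0$ and $0<\eta<1$ and a network with evidence, with explanations $\h=(v,w)$, such that the following holds. Every $v$ satisfying $R(x,v)$ has exactly one extension with $p(v,w)=\mu$, and all other explanations have $p\le(1-\eta)\mu$.
\end{lemma}

We refer to the explanations with $p=\mu$ as the \emph{plateau}.

\begin{proof}
Let $n$ denote the length of $\h$.

\emph{General setting.} Take a machine that decides $R$ with a \#SAT oracle. We may assume that it runs in polynomial time and asks exactly $q$ queries whatever answers it receives. Let $w=(w_1,\dots,w_q)$ list possible answers, in fields long enough for the true ones. Simulate the machine with these answers, let $\phi_1,\dots,\phi_q$ be its queries, and put
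\[
D(x,\h)=[\text{the simulation rejects}]+\sum_{j=1}^q(\#\phi_j-w_j)^2 .
\]
By (F3), $D$ is in \cc{GapP}. It vanishes exactly when $w$ is the true sequence of answers and $R(x,v)$ holds. Take two copies $C,C'$ of the circuit in (\ref{gap}), with $r\ge2$, that share $\h$ and have independent random inputs. Observe that the gate $F=C\wedge\neg C'$ has value $1$. Then
\begin{equation}
\label{quarter}
\Pr(F=1\mid\h)=\frac14-\frac{D(x,\h)^2}{4^r},
\end{equation}
so $\mu=2^{-n-2}$ and $\eta=4^{1-r}$ have the required properties.

\emph{Bounded setting.} Build a circuit of NAND gates for $v\mapsto R(x,v)$. For each gate, $w$ contains a bit $g$ for its value and a slack bit $s$. If the gate has inputs $a$ and $b$, impose the equation $a+b+2g+s=3$. For given $a,b$ this has exactly one solution in bits, and in it $g=\neg(a\wedge b)$. Impose also that the output bit equals $1$. We obtain equations $L_j(\h)=b_j$, $j=1,\dots,J$, whose solutions correspond one-to-one to the $v$ satisfying $R(x,v)$. Each $L_j$ is a linear form with nonnegative integer coefficients, and always $L_j(\h)\le5$, $b_j\le3$ and $|L_j(\h)-b_j|\le3$.

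Let $q_j=1-16^{-j}$, and define
\[
t(\h)=\prod_j q_j^{L_j(\h)}=\prod_{i=1}^n t_i^{h_i},\qquad \tau=\prod_jq_j^{b_j},
\]
where $t_i\in(0,1]$ is the value of $t$ at the $i$-th unit vector. These rationals have polynomial size, and $\tau\ge1-3\sum_j16^{-j}\ge4/5$. We claim that $t(\h)=\tau$ only if all equations hold. We have $16^{-j}\le-\ln q_j\le\frac{16}{15}16^{-j}$. So if equation $j$ is the first to fail, then
\[
|\ln t(\h)-\ln\tau|\ge16^{-j}-3\cdot\frac{16}{15}\sum_{i>j}16^{-i}>0 .
\]
Both $t(\h)$ and $\tau$ are multiples of $1/\Delta$, where $\Delta=\prod_j16^{5j}$. Hence $|t(\h)/\tau-1|\ge1/\Delta$ whenever an equation fails.

The network has uniform roots $H_1,\dots,H_n$. Each $H_i$ has a child, observed to be $1$, that takes this value with probability $t_i^{h_i}$. There is a chain of intermediate variables $C_0,\dots,C_n$, with $C_0=1$ certain. The parents of $C_i$ are $C_{i-1}$ and $H_i$, and $C_i=1$ has probability $c_{i-1}t_i^{h_i}$. Thus $\Pr(C_n=1\mid\h)=t(\h)$. Finally $C_n$ has a child, observed to be $1$, that takes this value with probability $1-c_n/(2\tau)$. This is a binary polytree of indegree two, and
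\[
p(\h)=2^{-n}\,t(\h)\Bigl(1-\frac{t(\h)}{2\tau}\Bigr)
=2^{-n-1}\tau\Bigl(1-\Bigl(\frac{t(\h)}{\tau}-1\Bigr)^2\Bigr).
\]
Take $\mu=2^{-n-1}\tau$ and $\eta=\Delta^{-2}$. \qed
\end{proof}

We modify networks by three operations, of which the first and third are also used in \cite{Kwisthout18}.
\begin{itemize}
\item \emph{Adding a free bit} puts a new uniform binary root into $\mathbf H$.
\item \emph{Weighting} gives an observed child to one explanation variable, or to two in different components. This multiplies $p$ by any chosen function of these variables with rational values in $[0,1]$. Weights that we do not mention are $1$.
\item \emph{Repeating} a variable $r$ times puts $r-1$ deterministic copies of it, as its children, into $\mathbf H$. Explanations with inconsistent copies have probability zero. The others keep their probability and their name, but changing the variable now contributes $r$ to the distance.
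\end{itemize}
All three preserve binary variables, indegree at most two, and being a polytree.

The next lemma tilts the plateau so that its highest points display the result of an oracle computation. Ordering the oracle answers lexicographically is Krentel's technique \cite{Krentel88}. By padding, we assume that the length of $f(x)$ is a polynomial in $|x|$.

\begin{lemma}
\label{summit}
Let $f\in\fpnpa$, and let $Q(x,u,z)$ be a predicate in \pa, where the length of $z$ is a polynomial in $|x|$, possibly zero. Suppose that $Z_x=\{z:Q(x,f(x),z)\}$ is never empty. From $x$ one can compute in polynomial time a rational $0<\gamma<1$ and an instance, with disjoint blocks $\mathbf U,\mathbf Z\subseteq\mathbf H$, such that:
\begin{enumerate}
\item the explanations of probability $p^*$ correspond one-to-one to the $z\in Z_x$, and the one for $z$ assigns $f(x)$ to $\mathbf U$ and $z$ to $\mathbf Z$;
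\item all other explanations have $p\le(1-\gamma)p^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a clocked machine for $f$ that asks exactly $q$ queries to a language in \npa. Members of that language have certificates that can be checked in \pa. Consider strings $y=y_1\dots y_\ell$ made of $q$ answer bits, then $q$ certificates, then an output $u$. Let $R(x,(y,z))$ state that the machine outputs $u$ when given these answers, that each positive answer is proved by its certificate, and that $Q(x,u,z)$ holds. Call $y$ feasible if $R(x,(y,z))$ holds for some $z$, and let $y^*$ be the lexicographically largest feasible string.

The true answers extend to a feasible string. In any feasible string the first wrong answer, if there is one, is a $0$ in place of a $1$. So $y^*$ contains the true answers and the output $f(x)$, and $R(x,(y^*,z))$ holds exactly for $z\in Z_x$.

Apply Lemma~\ref{plateau} to $R$. Give $y_i=0$ the weight $1-\delta_i$, where $\delta_i=\eta4^{-i}$, and let $\omega(y)$ be the product of the weights. Then $1-\eta/3\le\omega(y)\le1$. If $y<y^*$ and the two first differ in position $i$, then, since $\sum_{j>i}\delta_j\le\delta_i/3$,
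\[
\frac{\omega(y)}{\omega(y^*)}\le\frac{1-\delta_i}{1-\delta_i/3}\le1-\frac{\delta_i}2 .
\]
For an explanation off the plateau, the ratio of its new probability to $\mu\,\omega(y^*)$ is at most $(1-\eta)/(1-\eta/3)\le1-\eta/2$. So $p^*=\mu\,\omega(y^*)$, and $\gamma=\delta_\ell/2$ works. \qed
\end{proof}

In the reductions below, the explanation variables supplied by Lemma~\ref{summit} are called the \emph{core}.

\subsection{Rank-approximation}

\begin{theorem}
\label{rank}
The following hold for the problems by rank.
\begin{enumerate}
\item[(a)] For all fixed $m\ge2$ and $d\ge1$, \Sim\ and \Dis\ are \fpnpa-complete. Their existence problems are \pnpa-complete, except for \Dis\ with $d=1$, where existence is trivial. The upper bounds also hold if $d$ and a unary $m$ are part of the input.
\item[(b)] Let $m$ be part of the input, in binary. For \Sim\ with any fixed $d\ge1$, and for both problems with $d$ in the input, the existence problem is complete for $\ppa\circ\fpnpa$. In particular it is \ppa-hard, and the search problem is $\mathsf{FP}^{\ppa}$-complete under Turing reductions.
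\item[(c)] For \Dis\ with fixed $d$, the classification in (a) remains valid when $m$ is given in binary.
\end{enumerate}
\end{theorem}

In general networks, the lower bound for the search problems in (a) is essentially what the reduction of \cite{Kwisthout18} gives when combined with the known complexity of computing the MAP explanation. That reduction says nothing about existence, as it is designed to produce instances that have a solution.

\begin{proof}
\emph{Upper bounds.} The best explanation satisfying a polynomial-time condition can be found in \fpnpa, by binary search for the integer $Kp(\h)$ followed by prefix search. Compute in this way first $\h^*$ and then the best admissible explanation $\eg$. If no explanation is admissible, return $\emptyset$. Otherwise a solution exists if and only if fewer than $m$ explanations are better than $\eg$, and then $\eg$ is one.

This last test compares a given number with the number of strings satisfying a \pa\ predicate, so it is in \ppa. This gives the upper bounds in (b). If $m$ is polynomially bounded, the negation of the test is in \npa: guess $m$ distinct better explanations. This gives the upper bounds in (a). In (c), every explanation better than $\eg$ lies in $\ball(\h^*)$. So the test succeeds if $m>|\ball(\h^*)|$, and otherwise $m$ is polynomially bounded.

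\emph{Lower bounds in (a) and (c).} Let $f\in\fpnpa$, and let $o$ be the last bit of $f(x)$. Apply Lemma~\ref{summit} with empty $z$ and with $Q$ always true. There is a unique best assignment to the core. Let $O$ be the core variable that holds the last output bit. Add free bits $S,B_1,\dots,B_m$, with the weights
\[
B_i=1:\ 1-\gamma/2,\qquad (S,O)=(1,1):\ 1-\gamma/4,\qquad (S,O)=(1,0):\ 0 .
\]
Now $\h^*$ consists of the best core assignment, with all new bits $0$. For a new bit $V$, let $\h^V$ be obtained from $\h^*$ by setting $V=1$. The ranking begins with $\h^*$, then $\h^S$ if $o=1$, and then $\h^{B_1},\dots,\h^{B_m}$ in some order. Every other explanation has probability below $(1-\gamma/2)p^*$. So each of the $m$ best explanations displays $f(x)$, and $\h^S$ is among them if and only if $o=1$.

For \Sim, repeat every explanation variable other than $S$ exactly $d+1$ times. Then $\h^S$ is at distance $1$ from $\h^*$ and each $\h^{B_i}$ is at distance $d+1$. For \Dis, repeat $S$ exactly $d$ times, so that these distances are $d$ and $1$. In both cases $\h^S$ is admissible. No $\h^{B_i}$ is admissible, except for \Dis\ with $d=1$. Taking for $f$ the characteristic function of a language in \pnpa\ proves the claim about existence. Appending a bit $1$ to an arbitrary $f$ proves the claim about search, for every $d\ge1$.

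\emph{Lower bounds in (b).} Let $L=\{x:f(x)\in L'\}$ with $f\in\fpnpa$ and $L'\in\ppa$. Let $\mathrm{Rej}(u,z)$ state that the probabilistic machine for $L'$ rejects $u$ with coin tosses $z$. For a suitable polynomial $s=s(|x|)\ge1$,
\[
x\in L\iff N:=|\{z\in\{0,1\}^s:\mathrm{Rej}(f(x),z)\}|<2^{s-1}.
\]
Apply Lemma~\ref{summit} to strings $(T,z)$ of length $s+1$, with the predicate
\[
(T=0\wedge z=0^s)\ \vee\ (T=1\wedge\mathrm{Rej}(u,z)).
\]
There are $N+1$ best core assignments, and exactly one has $T=0$. Add a free bit $S$. Give $T=1$ the weight $1-\gamma/4$ and $S=1$ the weight $1-\gamma/2$. The ranking begins with $\h^*$, which has $T=S=0$. Next come the $N$ other best core assignments with $S=0$, and then $\h^S$. All remaining explanations are strictly less probable. Thus $\h^S$ has rank $N+2$.

For \Sim, repeat every core variable $d+1$ times. For \Dis, let $d$ exceed the number of core variables by one, and repeat $S$ exactly $d$ times. In both cases $\h^S$ is admissible and no better explanation is. With $m=2^{s-1}+1$, a solution exists if and only if $N+2\le m$, that is, if and only if $x\in L$. \qed
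\end{proof}

\begin{corollary}
With $m$ and $d$ in the input, both problems by rank are \cc{PP^{PP}}-hard in binary networks of indegree two, and \cc{PP}-hard in binary polytrees of indegree two.
\end{corollary}

\subsection{Value-approximation}

We need to know that value-approximation is comparatively easy when distance is measured from a \emph{known} explanation. The proof raises $p$ to a power by replicating the summed variables, a device used for \pmap\ in \cite{Doucet02,Xue16}. The randomized part is a variant of the result of \cite{Xue16}.

\begin{lemma}
\label{approx}
Fix $\lambda>1$ and $d\ge1$. Let $\mathcal C$ be the set of all explanations or, if $|\mathbf H|\ge d$, the set of explanations far from a given $\ec$. An $\h\in\mathcal C$ with $p(\h)\ge\max_{\mathcal C}p/\lambda$ can be found in \fpa, and also in randomized polynomial time with an \cc{NP} oracle.
\end{lemma}

\begin{proof}
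First let $\mathcal C$ contain all $M$ explanations. The bounded setting is (F1). In general, let $n$ be the input size and choose a polynomially bounded integer $\kappa$ with $\lambda^\kappa\ge2^nM$. For a partial assignment $\alpha$ to $\mathbf H$, let $W_j(\alpha)$ be the sum of $p(\h)^j$ over its extensions. With $j$ in unary, $K^jW_j(\alpha)$ is a \cc{\#P} function: it counts the extensions $\h$ together with $j$ witnesses for $Kp(\h)$.

With a \cc{PP} oracle, assign the variables one at a time. The ratio $W_{\kappa+1}(\alpha)/W_\kappa(\alpha)$ is a convex combination of the corresponding ratios for those values of the next variable that have $W_\kappa>0$. So we can always choose a value that does not decrease it. At the end the ratio is $p(\h)$. At the start, by the power mean inequality, it is at least $(W_\kappa/M)^{1/\kappa}\ge p^*M^{-1/\kappa}\ge p^*/\lambda$.

With an \cc{NP} oracle, use (F2) to draw $\h$ with probability proportional to $p(\h)^\kappa$. The chance that $p(\h)<p^*/\lambda$ is at most $M\lambda^{-\kappa}\le2^{-n}$.

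The explanations far from $\ec$ form a union of polynomially many sets, each obtained by fixing $d$ variables to values different from those in $\ec$. Treat each set by adding these values to the evidence. If the set has probability zero, which either algorithm can detect, take any member. Return the most probable of the results. The randomized algorithm compares estimates from (F2); it uses factors close enough to $1$ that the total loss is at most $\lambda$. \qed
\end{proof}

\begin{theorem}
\label{value}
Fix a rational $\rho>1$. The following hold for the problems by value.
\begin{enumerate}
\item[(a)] \Sim\ with any fixed $d\ge1$, and both problems with $d$ in the input, are \fpnpa-complete. Their existence problems are \pnpa-complete.
\item[(b)] For \Dis\ with any fixed $d\ge1$, the existence problem is \npa-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For the upper bounds, compute $\h^*$ and $\eg$ as in Theorem~\ref{rank} and compare their probabilities. For the lower bounds, take the core and the variable $O$ from the proof of Theorem~\ref{rank}(a). Add only the free bit $S$. Give $(S,O)=(1,1)$ the weight $1/\rho$ and $(S,O)=(1,0)$ the weight $0$. Repeat variables, and choose $d$ for \Dis, as in the proof of Theorem~\ref{rank}(b). Then $\h^S$ is admissible, and every admissible explanation of positive probability has $S=1$. Such an explanation reaches $p^*/\rho$ exactly when it has the best core assignment and $o=1$. So there is no solution if $o=0$. If $o=1$, the only solution is $\h^S$, which displays $f(x)$. Both lower bounds follow as before.

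(b) \emph{Membership.} Compute in \fpa\ a $\rho$-value-approximation $\ea$, using Lemma~\ref{approx}, and then the best explanation $\ec$ in $\ball(\ea)$. Guess $\h$. Accept if $\h$ is better than $\ec$, or if $\h$ is far from $\ec$ and $p(\h)\ge p(\ec)/\rho$. If $\ec=\h^*$, this accepts exactly when a solution exists. If $\ec\ne\h^*$, then $\h^*\notin\ball(\ea)$, so $\ea$ is a solution, and the guess $\h=\h^*$ is accepted.

\emph{Hardness.} It suffices to build instances with a unique most probable explanation, in which a second explanation with $p\ge p^*/\rho$ exists exactly for yes-instances. Repeating every explanation variable $d$ times then makes any two explanations of positive probability far from each other.

In the general setting, write a language in \nppp\ as $\{x:\exists v\,R(x,v)\}$ with $R\in\cc{P^{PP}}$. Take the network of Lemma~\ref{plateau}, but leave $F$ unobserved. Add a free bit $S$ and intermediate roots $G_0,G_1$, which equal $1$ with probabilities $1/\rho$ and $1/4$. Using gates of fan-in two, observe that
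\[
(\neg S\wedge F\wedge G_0)\ \vee\ (S\wedge[\h=\mathbf 0]\wedge G_1)
\]
is true. Up to a common factor, the explanation with $S=1$ and $\h=\mathbf0$ has probability $1/4$, and the others with $S=1$ have probability zero. By (\ref{quarter}), those with $S=0$ have probability at most $1/(4\rho)$, with equality exactly on the plateau. The plateau is nonempty exactly for yes-instances.

In the bounded setting we reduce from the \cc{NP}-complete problem \textsc{Subset Product} \cite{Garey79}. Given positive integers $a_1,\dots,a_n,N$, it asks whether $P(\h):=\prod_ia_i^{h_i}$ equals $N$ for some $\h\in\{0,1\}^n$. We may assume that all these integers are at least $2$. After raising them to a fixed power, they all exceed $\max(\rho,2)$, and $\varepsilon=1/(8N^3)$ satisfies $e^{3\varepsilon}<\rho$. Let
\[
g(P)=P^{-1/(N-1)}\Bigl(1-\frac1P\Bigr),\quad\text{so that}\quad
(\ln g)'(P)=\frac{N-P}{P(P-1)(N-1)}\quad(P>1).
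\]
Thus $g$ increases up to $N$ and decreases after it. On $[N-1,N+1]$ the denominator of $(\ln g)'$ is below $N^3$. Integrating gives $g(P)\le e^{-4\varepsilon}g(N)$ for every positive integer $P\ne N$.

Compute rationals $u_i,\theta\in(0,1]$ with
\[
\Bigl|\ln u_i+\frac{\ln a_i}{N-1}\Bigr|\le\frac\varepsilon n,\qquad
e^{-2\varepsilon}g(N)\le\theta\le e^{-\varepsilon}g(N);
\]
polynomially many bits of precision suffice. Put $u(\h)=\prod_iu_i^{h_i}$ and $G(\h)=u(\h)(1-1/P(\h))$. Then $G(\h)$ is within a factor $e^\varepsilon$ of $g(P(\h))$. Hence $\theta\le G(\h)<\rho\theta$ if $P(\h)=N$, and $G(\h)<\theta$ otherwise.

Take the roots $H_i$ and the chain $C_0,\dots,C_n$ of Lemma~\ref{plateau}, with $t_i=1/a_i$ and without the observed nodes. Give $H_i=1$ the weight $u_i$. Add a free bit $S$ and an observed child of $C_n$ and $S$. The observation has probability $1/\rho$ if $(C_n,S)=(0,0)$, probability $\theta$ if $(C_n,S)=(1,1)$, and probability $0$ otherwise. This is a polytree. Up to a common factor, $p$ equals $G(\h)/\rho$ when $S=0$ and $\theta u(\h)/P(\h)$ when $S=1$. The unique maximum is $\theta$, at $S=1$ and $\h=\mathbf0$. Since every $a_i>\rho$, another explanation reaches $\theta/\rho$ exactly when $S=0$ and $P(\h)=N$. \qed
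\end{proof}

\subsection{Tolerance and shortlists}

The hardness in Theorem~\ref{value}(b) depends on meeting the bound $p^*/\rho$ exactly. If we tolerate any constant loss in probability, the \cc{NP} level disappears, even though the distance condition remains exact and still refers to the true MAP explanation.

\begin{theorem}
\label{tolerance}
Fix $d\ge1$ and $\sigma>1$. Given an instance with $|\mathbf H|\ge d$, one can find in \fpa\ an explanation that is far from $\h^*$ and has probability at least $p_d/\sigma$, where $p_d$ is the largest probability of an explanation far from $\h^*$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{approx} to find a $\sigma$-value-approximation $\ea$. Let $\ec$ be the best explanation in $\ball(\ea)$. Use the lemma again to find an explanation $\eb$ far from $\ec$ whose probability is within a factor $\sigma$ of the best such explanation. If $\ball(\eb)\cup\ball(\ec)$ contains an explanation better than $\ec$, return $\ea$. Otherwise return $\eb$.

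Suppose that we return $\ea$. Then $\ec\ne\h^*$, so $\h^*\notin\ball(\ea)$, and $p(\ea)\ge p^*/\sigma\ge p_d/\sigma$. Suppose that we return $\eb$. If $\ec=\h^*$, then $\eb$ is correct by its choice. If $\ec\ne\h^*$, then $\h^*$ is better than $\ec$ and therefore lies outside both balls. As $\h^*\notin\ball(\eb)$, the output is far from $\h^*$. As $\h^*\notin\ball(\ec)$, we have $p(\eb)\ge p^*/\sigma\ge p_d/\sigma$. \qed
\end{proof}

\begin{corollary}
For bounded treewidth and cardinality and fixed $d$, the best explanation far from the MAP explanation has a polynomial-time approximation scheme.
\end{corollary}

Tolerance does not help in the other cases by value. In the instances of \Sim\ built for Theorem~\ref{value}(a), no admissible explanation other than $\h^S$ has positive probability. For \Dis\ with $d$ in the input, replace the weights in that proof by the weight $1/\rho$ for $S\ne O$. Then $\h^*$ has $S=o$ and $p_d>0$. Every far explanation of positive probability has $S=1-o$, so finding one is \pnpa-hard.

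In general networks Theorem~\ref{tolerance} still uses a \cc{PP} oracle. A user may be content with a few plausible explanations, at least one of which is dissimilar. We determine how many are needed to make that oracle unnecessary.

\fproblem{$k$-Dissimilar Shortlist}
{An instance of \pmap\ in which some $\rho$-value-approximation is far from $\h^*$}
{A list of at most $k$ explanations, all of them $\rho\sigma$-value-approximations, at least one of which is far from $\h^*$}

\begin{theorem}
\label{shortlist}
Fix integers $k,d\ge1$ and rationals $\rho,\sigma>1$. In the general setting, \textsc{$k$-Dissimilar Shortlist} is
\begin{enumerate}
\item[(a)] \cc{FP^{PP}}-complete under Turing reductions if $k<2^d$;
\item[(b)] \cc{NP}-hard, and solvable in randomized polynomial time with an \cc{NP} oracle, if $k\ge2^d$.
\end{enumerate}
\end{theorem}

The proof of (a) eliminates candidates in the manner of the theory of approximable sets \cite{Beigel95}. It then uses the fact, due to Cai and Hemachandra \cite{Cai91}, that short lists of candidate counts suffice for exact counting; we include the argument for our case. The bound $2^d$ in (b) comes from (F4).

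\begin{proof}
(a) Theorem~\ref{tolerance} gives the upper bound. We show how to solve \#SAT with an oracle that returns shortlists.

\emph{Step 1: given formulas $\psi_1,\dots,\psi_s$ on $n$ variables, we can find fewer than $2^d$ vectors, one of which is $(\#\psi_1,\dots,\#\psi_s)$.} Encode this vector by the \cc{\#P} function $v=\sum_i2^{(n+1)(i-1)}\#\psi_i$, which is less than $M=2^{(n+1)s}$. We maintain a set $\mathcal J$ of integers that contains $v$, stored as a union of intervals. Initially $\mathcal J=\{0,\dots,M-1\}$.

While $|\mathcal J|\ge2^d$, partition $\{0,\dots,M-1\}$ into intervals $[a_\h,b_\h]$, indexed by $\h\in\{0,1\}^d$, each containing at least $\lfloor|\mathcal J|/2^d\rfloor\ge|\mathcal J|/2^{d+1}$ elements of $\mathcal J$. The \cc{GapP} function
\[
D(\h)=(2v-2a_\h+1)(2b_\h-2v+1)
\]
is positive if $v\in[a_\h,b_\h]$ and negative otherwise. Take the circuit from (\ref{gap}) as a network, with the $d$ bits of $\h$ as explanation set and with its output observed to be $1$. Then $p(\h)=2^{-d}(1/2+D(\h)/2^r)$. Since $|D(\h)|\le4M^2$, a polynomial $r$ puts all these values within a factor $\rho$ of each other. So the instance meets the promise.

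Here $\h^*$ is the index of the interval that contains $v$. The only explanation far from $\h^*$ is its bitwise complement, which must therefore be on the shortlist. As $k<2^d$, some explanation is missing from the list, and the complement $\h'$ of that explanation is not $\h^*$. Remove $[a_{\h'},b_{\h'}]$ from $\mathcal J$. Each round shrinks $\mathcal J$ by a factor of at most $1-2^{-d-1}$ and increases the number of its intervals by at most one. After $O(2^d\log M)$ rounds fewer than $2^d$ candidates remain.

\emph{Step 2: given at most $4^d$ formulas on the same $n$ variables, we can count the models of each.} If $n=0$, evaluate them. Otherwise substitute both values for the last variable in each formula, and apply Step 1 to the resulting tuple $\Psi$. For every pair of candidate vectors, select a formula of $\Psi$ on which they disagree. At most $4^d$ formulas are selected. Count their models by one recursive call, with $n-1$ variables. Exactly one candidate agrees with these counts, and it is the true vector for $\Psi$. Adding its entries in pairs gives the required counts. The recursion has depth at most $n$ and does not branch, so it takes polynomial time.

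(b) For hardness, let $\mathbf H$ consist of the variables of a formula $\phi$ and $d$ free bits. Give the output gate of $\phi$ an observed child, so that $p$ is proportional to $1$ on satisfying assignments and to $1/(2\rho\sigma)$ elsewhere. The free bits ensure the promise. If $\phi$ is satisfiable, every member of a valid shortlist satisfies it.

For the algorithm, fix a rational $\lambda>1$ with $\lambda^4\le\sigma$. By Lemma~\ref{approx}, find a $\lambda$-value-approximation $\ea$. For every $\ec\in\ball(\ea)$, find an explanation $\eb_\ec$ far from $\ec$ that is within a factor $\lambda$ of the best such explanation. By (F2), compute estimates $\tilde p$ with $p\le\tilde p\le\lambda p$ for all these explanations. There are polynomially many calls, so we may assume that all succeed. Let $\mathcal L$ consist of $\ea$ and of those $\eb_\ec$ with $\tilde p(\eb_\ec)\ge\tilde p(\ea)/(\rho\lambda^2)$. Every $\h\in\mathcal L$ satisfies
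\[
p(\h)\ge\frac{\tilde p(\ea)}{\rho\lambda^3}\ge\frac{p^*}{\rho\lambda^4}\ge\frac{p^*}{\rho\sigma}.
\]
Moreover, some member of $\mathcal L$ is far from $\h^*$. For if $\ea$ is not, then $\h^*\in\ball(\ea)$, and the promise gives $\tilde p(\eb_{\h^*})\ge p^*/(\rho\lambda)\ge\tilde p(\ea)/(\rho\lambda^2)$, so that $\eb_{\h^*}\in\mathcal L$. In other words,
\[
\h^*\notin\bigcap_{\h\in\mathcal L}\ball(\h).
\]
Delete members of $\mathcal L$ one at a time, as long as some deletion leaves $\mathcal L$ nonempty and this intersection unchanged. This takes polynomial time, since the balls can be listed. The remaining members $\h_1,\dots,\h_j$ still include one that is far from $\h^*$. If $j\ge2$, then for each $i$ some explanation $\ec_i$ lies outside $\ball(\h_i)$ and inside all the other balls, as otherwise $\h_i$ could be deleted. By (F4), $j\le2^d$. \qed
\end{proof}

\begin{corollary}
Unless the polynomial hierarchy collapses, \textsc{$k$-Dissimilar Shortlist} is \cc{PP}-hard under Turing reductions if and only if $k<2^d$.
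\end{corollary}

\begin{proof}
Hardness for some $k\ge2^d$ would give $\cc{P^{PP}}\subseteq\cc{BPP^{NP}}\subseteq\Sigma_3^p$, whereas \cc{P^{PP}} contains the whole hierarchy \cite{Toda91}. \qed
\end{proof}

\subsection{On membership in \nppp}

In \cite{Kwisthout18} it is argued informally, from the hardness of finding the $m$-th best explanation, that the rank problems are unlikely to have decision variants in \nppp. Theorem~\ref{rank} shows that the cost of computing ranks plays no role when $m$ is constant. For the existence problem the expectation is nevertheless justified, in the following exact sense.

\begin{corollary}
Fix $m,d\ge2$. The existence problem of \Sim\ by rank is in \nppp\ if and only if $\nppp=\cc{coNP^{PP}}$. The same holds for \Dis\ by rank.
\end{corollary}

\begin{proof}
By Theorem~\ref{rank}(a), membership is equivalent to $\cc{P^{NP^{PP}}}=\nppp$. This equality implies that \nppp\ is closed under complement. Conversely, under that closure an \nppp\ machine can guess and verify both the positive and the negative answers of an \nppp\ oracle. \qed
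\end{proof}

By contrast, \Dis\ by value with fixed $d$ does have an \nppp-complete decision variant, by Theorem~\ref{value}(b). Its verifier never needs to certify that a candidate is the MAP explanation, because a refutation of that candidate already proves that a solution exists.

\section{Conclusion}
\label{concl}

We have given matching upper and lower bounds for similar and dissimilar explanations, by rank and by value, in general networks and in binary polytrees. The two problems, which share the lower bound of \cite{Kwisthout18}, behave differently for fixed $d$. Finding a similar explanation is \cc{PP^{PP}}-hard once the rank bound is part of the input, even at distance one. Finding a dissimilar one stays within \cc{FP^{NP^{PP}}}. By value, it falls to the cost of exact inference under any constant tolerance, and into the polynomial hierarchy once $2^d$ candidates may be returned.

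The algorithms of Theorems~\ref{tolerance} and~\ref{shortlist} enumerate Hamming balls, so the exponent of their running time grows with $d$. We do not know whether this can be avoided. It would also be interesting to find the threshold in Theorem~\ref{shortlist} when the quality of the list is measured against $p_d$ rather than against $p^*/\rho$.

\end{document}
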